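# What Do Conditional Flow Matching Losses Determine About the Likelihood?

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Sun and Lin showed that a suitably weighted conditional flow matching (CFM) loss gives the pointwise likelihood at the population optimum, and that it can be biased elsewhere. We determine how far this can be improved by **any** rule that is given the exact CFM loss at every endpoint and every time. Under a mild normalizability condition, the curl of the velocity field decides the answer. If the field is curl-free, the losses determine the likelihood. Otherwise, the log-likelihoods compatible with the losses are, up to the endpoint, exactly the numbers above a least-action bound. Near the optimum this bound is accurate to second order, no loss-based rule has a better order, and weighted CFM differences already err at first order. The ambiguity extends to the generated distribution. In a generic smooth model, one whose curl at time zero is nonzero almost everywhere, **the generated distribution can be moved arbitrarily close to any prescribed law without changing a single CFM loss.**

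**Table 1.** What the CFM losses determine. ✔: everything. ◐: part. ✘: nothing, in the weak topology.

| Velocity field | Pointwise log-likelihood | Endpoint law |
|---|---|---|
| Curl-free at all times | ✔ (Thm. 4.2) | ✔ (Thm. 4.2) |
| Nonzero curl at some time | ◐ Only a sharp lower bound (Thm. 4.2) | A positive fraction of the mass is arbitrary (Thm. 6.1, Cor. 6.2) |
| Curl at $t=0$ nonzero a.e. | The same bound, which may be $-\infty$ | ✘ (Thm. 6.3) |
| Known to be $\delta$-close to the optimum in $C^2$ | ◐ To order $\delta^2$, and no better (Prop. 5.2) | ◐ Density up to a factor $1+O(\delta^2)$ (Prop. 5.2) |

## 1 Introduction

Forward-process methods for aligning flow models use differences of CFM losses where policy optimization calls for log-likelihood ratios [2]. Han, Sun and Lin [1] analyzed this substitution. They wrote the negative log-likelihood as an entropy, a weighted CFM loss and two residuals. The weight $(1-t)/t$ removes the interior residual at the population optimum. Away from the optimum, a rotation can change the loss while preserving the endpoint law.

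Their counterexamples concern one way of reading the losses, namely a weighted time integral at a single endpoint. A better reading could be nonlinear in the losses, or could compare the losses at different endpoints. This leads to the following question.

> *If the CFM loss is known exactly at every endpoint and every time, which likelihoods and which endpoint laws remain possible?*

The losses carry the same information as a scalar potential $U_v$ built from the velocity field $v$. With $w=(1-t)/t$, the log-likelihood of $x$ is the action

$$
\log p_1(\gamma(1))+\int_0^1\Big[\frac w2|\dot\gamma|^2+\frac{\gamma\cdot\dot\gamma}{t}-U_v(\gamma,t)\Big]dt
$$

of the model trajectory $\gamma$ through $x$. So the losses reveal the action functional, and only the trajectory can be hidden. We show that the trajectory is determined at times when $v$ is curl-free and can be chosen freely at all other times. The main work is to modify $v$ while solving the nonlinear equation $U_{v'}=U_v$ exactly.

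We obtain three results.

- **The exact range of the likelihood.** The compatible log-likelihoods form a point or an interval unbounded above. Its lower endpoint is the least action, which is therefore the best possible loss-based lower bound on the ODE log-likelihood.
- **The optimal order near the optimum.** The best loss-based error is $\Theta(\delta^2)$ for smooth perturbations of size $\delta$.
- **Updates that no CFM ratio detects.** Any loss that could be removed from a model can instead be spent on relocating probability mass. For generic models, including the rotation example of [1], almost all of the mass can be relocated.

## 2 Related Work

**Likelihoods from matching losses.** Weighted denoising losses bound the likelihood of the stochastic sampler [3], but do not in general bound that of the ODE [4]. The closest work is [1], which gives the pointwise gap for weighted CFM losses. Small averaged error is also known to be compatible with a poor deterministic sampler [5]. Zhou [6] constructs two scores with the same averaged error and different numerical stability. Those examples constrain an average of the losses. We fix the loss at every endpoint and time, and prove matching positive results.

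**Non-conservative fields.** Horvat and Pfister [7] and Khelifa, Turner and Venkataramanan [8] study solenoidal errors, which change the loss and preserve the marginals. The rotation in [1] is of this kind. We study the opposite situation, in which the losses are preserved and the marginals change. Only this direction obstructs every loss-based estimator.

**Estimators with equal risk.** After rescaling, $U_v$ is Stein's unbiased risk estimate [9], or Hyvärinen's score-matching integrand [10]. The curl-free case of Theorem 4.2 uses the classical admissibility argument for Bayes estimators; see Brown [11]. DasGupta and Strawderman [12] use Riccati equations to find estimators with identical risk functions, in one dimension or under spherical symmetry. They work at one noise level and do not consider flows. Our modifications are compactly supported, need no symmetry, and steer the resulting flow.

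**Methods.** Passing from subsolutions to solutions by adding oscillations is the strategy of convex integration [13, 14]. The commutator in Appendix A.8 follows Gromov's method for underdetermined operators [13]. Our exact corrections use Bogovskiĭ's operator [15].

## 3 Preliminaries

### 3.1 Fields and Their Losses

Let $\mathcal V$ be the set of smooth fields $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ such that, uniformly in $t$, $v$ grows at most linearly and $\nabla_xv$ at most polynomially. Sampling starts from $X_1\sim p_1=\mathcal N(0,I_d)$ and solves $\dot x=v(x,t)$ from $t=1$ down to $t=0$. Write $\Psi^v_t$ for the map from time $1$ to time $t$, and $p^v_t$ for the density of $\Psi_t^v(X_1)$.

For $x_0\in\mathbb R^d$ and $0<t<1$, the CFM loss is

$$
L_v(x_0,t)=\mathbb E\,\big|v(X_t,t)-(X_1-x_0)\big|^2,\qquad X_t=(1-t)x_0+tX_1 .
$$

Two fields in $\mathcal V$ are **loss-equivalent**, written $v'\sim v$, if $L_{v'}=L_v$ everywhere. The CFM log-ratio $\int\omega(t)(L_v-L_{v'})(x_0,t)\,dt$ of [1, 2] then vanishes for every endpoint and every weight $\omega$. A **loss-based rule** is any rule that depends on $v$ only through $L_v$.

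Let $\operatorname{curl}v$ be the matrix $(\partial_iv_j-\partial_jv_i)_{ij}$. The open set of **rotational times** is

$$
T(v)=\{t\in(0,1):\operatorname{curl}v(\cdot,t)\not\equiv0\}.
$$

It can be nonempty only if $d\ge2$.

### 3.2 The Loss Potential

Throughout, $w=(1-t)/t$. Define

$$
G_v=wv+\frac xt,\qquad U_v=\frac w2|v|^2+\frac{x\cdot v}{t}-\operatorname{div}v .
$$

The map $v\mapsto U_v$ is convex, and

$$
U_{v+h}-U_v=G_v\cdot h-\operatorname{div}h+\frac w2|h|^2. \tag{1}
$$

**Lemma 3.1 (Stein's identity for CFM).** *For $v\in\mathcal V$,*

$$
\frac w2\big(L_v(x_0,t)-d-|x_0|^2\big)=\mathbb E\,U_v(X_t,t).
$$

*Moreover, $v'\sim v$ if and only if $U_{v'}=U_v$.*

The proof is in Appendix A.1.

We write $v^\star$ for the population optimum of a data law $p_0$, and $p_t$ for its marginals. Whenever $v^\star$ appears we assume $v^\star\in\mathcal V$, as holds for finite mixtures of nondegenerate Gaussians. Tweedie's formula gives $G_{v^\star}=-\nabla\log p_t$.

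## 4 A Least-Action Characterization of the Likelihood

This section finds all likelihood values compatible with the losses. We allow a stopping time $\varepsilon\in[0,1)$, so $\varepsilon=0$ gives the clean endpoint.

**Assumption 4.1 (Normalizability).** *For each $t\in(0,1)\setminus T(v)$, we have $G_v(\cdot,t)=\nabla\Phi$ with $e^{-\Phi}$ integrable.*

This holds for $v^\star$ and its compactly supported perturbations. It also holds if $\liminf_{|x|\to\infty}x\cdot G_v/|x|>0$ for each $t$. It is vacuous when $T(v)=(0,1)$.

**Setup.** The action of a smooth path $\gamma:[\varepsilon,1]\to\mathbb R^d$ is

$$
\mathcal S_v[\gamma]=\log p_1(\gamma(1))+\int_\varepsilon^1\Big[\frac w2|\dot\gamma|^2+\frac{\gamma\cdot\dot\gamma}{t}-U_v(\gamma,t)\Big]dt. \tag{2}
$$

Let $\Gamma$ be the set of such paths that satisfy the following conditions:

- $\gamma(\varepsilon)=x$;
- $\dot\gamma=v(\gamma,t)$ for $t\in(\varepsilon,1)\setminus T(v)$;
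- the integrand in (2) is bounded, which is automatic if $\varepsilon>0$.

The **least action** is

$$
\mathcal A_\varepsilon(v;x)=\inf_{\gamma\in\Gamma}\mathcal S_v[\gamma]\in[-\infty,\infty).
$$

**Theorem 4.2 (The exact range of the likelihood).** *Let $v\in\mathcal V$ satisfy Assumption 4.1. Fix $x$ and $\varepsilon$, and put*

$$
\mathcal A=\mathcal A_\varepsilon(v;x),\qquad \mathcal I=\{\log p^{v'}_\varepsilon(x):v'\sim v\}.
$$

*(a) If $T(v)\cap(\varepsilon,1)=\emptyset$, every $v'\sim v$ equals $v$ for $t\geq\varepsilon$, and $\mathcal I=\{\mathcal A\}$.*

*(b) Otherwise,*

$$
(\mathcal A,\infty)\subseteq\mathcal I\subseteq[\mathcal A,\infty).
$$

*Each value above $\mathcal A$ is attained with $v'-v$ compactly supported in $\mathbb R^d\times(\varepsilon,1)$ and arbitrarily small in $L^2$.*

The proof is in Appendix A.3.

In both cases $\mathcal A=\inf\mathcal I$. Hence $\mathcal A$ depends only on the losses, and it is the largest valid loss-based lower bound on the log-likelihood. Any nonzero curl rules out every finite upper bound, however small the curl is and however far from $x$ it occurs.

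## 5 Off-Policy Setting: Accuracy Near the Optimum

The fields that prove Theorem 4.2(b) can have large derivatives. This section shows what remains when derivatives are controlled.

**Linear fields already have indistinguishable likelihoods.** Let $p_0=\mathcal N(0,I_2)$, so that $v^\star=(2t-1)x/s_t^2$ with $s_t^2=(1-t)^2+t^2$. Put

$$
R_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad D_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$

Take bumps $\beta_1,\beta_2,\beta_3\in C_c^\infty(0,1)$ of integral one, with disjoint supports in increasing order. Define

$$
v_\pm=v^\star+\Big(-a\beta_1(t)\,e^{-\theta R_0}D_0e^{\theta R_0}\pm\theta\beta_2(t)R_0+a\beta_3(t)D_0\Big)x .
$$

**Proposition 5.1 (A perfect generator with an inaccurate twin).** *For all $a,\theta\in\mathbb R$, we have $v_+\sim v_-$ and $p_0^{v_+}=p_0$, while*

$$
\mathrm{KL}\big(p_0\,\|\,p_0^{v_-}\big)=\sin^2(2\theta)\,(\cosh4a-1).
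$$

The proof is in Appendix A.4.

**The best order is two.** Below, $C^j$ norms involve only spatial derivatives and are uniform in time.

**Proposition 5.2 (Optimal order of accuracy).**

*(a) Fix $v^\star$ and a compact set $K\subset\mathbb R^d\times(0,1)$. There is a constant $C$ such that, if $v=v^\star+h$ with $h$ smooth, supported in $K$, and $\|h\|_{C^2}\le\delta\le1$, then*

$$
0\le\log p_0^v(x)-\mathcal A_0(v;x)\le C\delta^2\qquad\text{for all }x.
$$

*(b) For $p_0=\mathcal N(0,I_d)$ and $d\ge2$, there are $K$, $x$ and $c>0$ such that, for all small $\delta$, every loss-based estimate of $\log p_0^v(x)$ errs by at least $c\delta^2$ on some field in (a).*

*(c) For every $v^\star$, every $x$ and every positive continuous weight, there are $h\in C_c^\infty(\mathbb R^d\times(0,1))$ and $c>0$ with the following property. The true log-ratio of $v^\star+\delta h$ to $v^\star$ at $x$ is zero, and the CFM log-ratio is at most $-c\delta$.*

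The proof is in Appendix A.5.

## 6 On-Policy Setting: Updates with CFM Ratio One

Clipping the CFM ratio is meant to limit the change in the policy. An update from $v$ to $v'\sim v$ has CFM ratio exactly one at every endpoint, so no clipping threshold affects it. We now determine how much such an update can change the endpoint law.

### 6.1 Removable Loss Can Be Spent on Moving Mass

Call $u\in\mathcal V$ a **subsolution** for $v$ if $v-u$ is compactly supported in $\mathbb R^d\times T(u)$ and the **slack** $\sigma=U_v-U_u$ is nonnegative. By Lemma 3.1, $u$ has no larger loss than $v$ at any endpoint or time.

Run the sampler of $u$ and kill each trajectory at rate $\sigma$. The surviving measure $\rho$ and the killed mass $\kappa$ are given by

$$
\Theta(y)=\int_0^1\sigma(\Psi^u_t(y),t)\,dt,\qquad
\rho=(\Psi_0^u)_\#\big(e^{-\Theta}p_1\big),\qquad
\kappa=1-\rho(\mathbb R^d).
$$

**Theorem 6.1 (The killed mass can be placed anywhere).** *Let $u$ be a subsolution for $v\in\mathcal V$. For every probability measure $\nu$ on $\mathbb R^d$, there are $v_n\sim v$, with $v_n-v\in C_c^\infty(\mathbb R^d\times(0,1))$, such that*

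$$
p_0^{v_n}\to\rho+\kappa\nu\quad\text{weakly}.
$$

The proof is in Appendix A.6.

**Corollary 6.2 (Unbounded ratio error on a fixed fraction of samples).** *If $v\in\mathcal V$ and $T(v)\ne\emptyset$, there are $\kappa>0$ and $v_n\sim v$ such that, for every $M$,*

$$
\liminf_{n\to\infty}\ \mathbb P_{X\sim p_0^{v_n}}\Big[\log\frac{p_0^{v_n}(X)}{p_0^v(X)}>M\Big]\ge\kappa .
$$

The proof is in Appendix A.7.

### 6.2 Generic Losses Are Compatible with Every Law

**Theorem 6.3 (No information about the endpoint law).** *Let $v\in\mathcal V$ satisfy $\operatorname{curl}v(x,0)\ne0$ for almost every $x$. Then $\{p_0^{v'}:v'\sim v\}$ is weakly dense in the set of all probability measures on $\mathbb R^d$.*

The proof is in Appendix A.8.

The hypothesis holds whenever $v(\cdot,0)$ is real analytic and is not a gradient. This covers every multilayer perceptron with tanh, SiLU or GELU activations whose time-zero Jacobian is asymmetric at one point.

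It also holds for the example $v^\star+aR_0x$ of [1], for every $a\ne0$. That field generates $\mathcal N(0,I_2)$ exactly, yet fields with the same losses approximate every law on the plane. At $a=0$, the losses determine the field.

### 6.3 The Exchange Rate Is Sharp

Theorem 6.3 uses slack at small times, where $w$ is not integrable. For small solenoidal errors supported away from time zero, the bound in Theorem 4.2 and the construction in Theorem 6.1 match, including the constant.

**Proposition 6.4 (Half the excess risk).** *Let $b\in C_c^\infty(\mathbb R^d\times(0,1))$ satisfy $\operatorname{div}(p_tb)=0$, so that $v=v^\star+\delta b$ generates $p_0$ exactly. Let $\mathcal E=\delta^2\int_0^1w\,\mathbb E_{p_t}|b|^2dt$ be its excess $w$-weighted CFM risk. Then, as $\delta\to0$,*

$$
\sup_{v'\sim v}\mathrm{TV}\big(p_0^{v'},p_0\big)=\tfrac12\mathcal E+O(\delta^4).
$$

The proof is in Appendix A.9.

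## 7 Conclusion

Among normalizable fields, the CFM losses determine the likelihood exactly when the field is curl-free. For every other such field they give the least-action lower bound and no upper bound. Any guarantee for CFM ratios must therefore restrict the model, for example through its curl or its derivatives, or use information beyond the losses.

The results concern expected losses and exact ODE sampling. They do not restrict estimators that use individual velocity or divergence evaluations. The fields constructed in Theorems 4.2, 6.1 and 6.3 are smooth, but we do not claim that a fixed architecture represents them or that training finds them. Computing the least action efficiently is left open.

## References

1. Y. Han, H. Sun, T. Lin. When can conditional flow matching replace pointwise negative log-likelihood? arXiv:2608.28010, 2026.
2. D. McAllister et al. Flow matching policy gradients. arXiv:2507.21053, 2025.
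3. Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.
4. C. Lu et al. Maximum likelihood training for score-based diffusion ODEs by high order denoising score matching. ICML, 2022.
5. G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
6. Y. Zhou. Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling. arXiv:2607.08757, 2026.
7. C. Horvat, J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. arXiv:2402.03845, 2024.
8. N. B. Khelifa, R. E. Turner, R. Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179, 2026.
9. C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.
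10. A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR* 6, 2005.
11. L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 1971.
12. A. DasGupta, W. E. Strawderman. All estimates with a given risk, Riccati differential equations and a new proof of a theorem of Brown. *Ann. Statist.* 25, 1997.
13. M. Gromov. *Partial Differential Relations.* Springer, 1986.
14. C. De Lellis, L. Székelyhidi. The Euler equations as a differential inclusion. *Ann. of Math.* 170, 2009.
15. M. Costabel, A. McIntosh. On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains. *Math. Z.* 265, 2010. arXiv:0808.2614.

## A Proofs

### A.1 Proof of Lemma 3.1

We have $X_1-x_0=(X_1-X_t)/(1-t)$. Gaussian integration by parts gives $\mathbb E[v(X_t,t)\cdot X_1]=t\,\mathbb E\operatorname{div}v(X_t,t)$. Expanding the square,

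$$
L_v=d+|x_0|^2+\mathbb E\Big[|v|^2+\frac{2X_t\cdot v}{1-t}-\frac{2t}{1-t}\operatorname{div}v\Big].
$$

This is the stated identity. If $v'\sim v$, the continuous, polynomially bounded function $(U_{v'}-U_v)(\cdot,t)$ has mean zero under $\mathcal N(m,t^2I)$ for every $m$. It vanishes by uniqueness of the two-sided Laplace transform. The converse is immediate. ∎

### A.2 Two Lemmas on Rotational Times

**Lemma A.1 (Stability).** *If $I\subset T(u)$ is compact, there is $\tau>0$ such that $I\subset T(f)$ whenever $\sup_{t\in I}\|(f-u)(\cdot,t)\|_{L^1}<\tau$.*

*Proof.* The field $u(\cdot,t)$ has nonzero curl exactly when $\int u\cdot\phi\ne0$ for some $\phi=\partial_j\psi\,e_i-\partial_i\psi\,e_j$ with $\psi\in C_c^\infty$. By compactness, finitely many such $\phi$ make the largest of these integrals, in absolute value, bounded away from zero on $I$. This persists under small $L^1$ perturbations. ∎

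For $d\geq 2$, fix a smooth, compactly supported matrix field $V$ with divergence-free columns and $V(0)=I_d$. For its $i$th column one can take $\partial_j(x_j\zeta)e_i-\partial_i(x_j\zeta)e_j$, where $j\ne i$ and $\zeta$ is a cutoff equal to one near $0$.

Call a sequence of smooth functions or fields $f_k(x,t)$ **weakly null** if it is uniformly bounded and

$$
\sup_t\Big|\int f_k(x,t)\phi(x)\,dx\Big|\to0\qquad\text{for every }\phi\in L^1(\mathbb R^d).
$$

**Lemma A.2 (Exact correction).** *Let $u\in\mathcal V$ and let $\gamma$ be a smooth path. Let the fields $b_k$ and functions $r_k$ be weakly null and supported in one compact subset of $\mathbb R^d\times T(u)$. For all large $k$, there are smooth fields $c_k$, supported in a fixed compact set, such that*

$$
U_{u+b_k+c_k}=U_{u+b_k}+r_k,\qquad c_k(\gamma(t),t)=0,\qquad\|c_k\|_\infty\to0 .
$$

*Moreover, $c_k(\cdot,t)=0$ whenever $r_k(\cdot,t)=0$.*

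*Proof.* By (1), we must solve

$$
\mathcal D_tc+w\,b_k\cdot c+\frac w2|c|^2=r_k,\qquad \mathcal D_tc:=G\cdot c-\operatorname{div}c, \tag{3}
$$

where $G=G_u$. This equation has no time derivative. We may therefore translate all coefficients by $\gamma(t)$ and assume $\gamma\equiv0$.

Choose a finite union of compact intervals $I\subset T(u)$ whose interior contains the time supports. Choose an open ball $B$ about $0$ containing the spatial supports. By compactness, we can take $B$ so large that $\operatorname{curl}G(\cdot,t)\not\equiv0$ on $B$ for every $t\in I$.

Fix $q\in(d,\infty)$ and put $E_j=W_0^{j,q}(B)$, with $E_0=L^q(B)$. We use Bogovskiĭ's theorem in the following form [15, (3.13), Cor. 3.4 and Rem. 3.5]. Given $\vartheta\in C_c^\infty(B)$ of integral one, there is a linear operator $\mathfrak B$, bounded from $E_j$ to $E_{j+1}^d$ for every $j\ge0$, such that

$$
\operatorname{div}\mathfrak Bf=f-\vartheta\int f .
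$$

**Step 1: a right inverse of $\mathcal D_t$.** The space $\mathcal D_tC_c^\infty(B;\mathbb R^d)$ is dense in $L^q$. Indeed, a function $\phi\in L^{q'}$ that annihilates it satisfies $\nabla\phi=-G\phi$ in distributions, so it is smooth. Along segments this is a linear ODE, so $\phi$ is identically zero or nowhere zero. The latter would give $G=-\nabla\log|\phi|$ on $B$, contrary to the choice of $B$.

The operator $-\mathcal D_t\mathfrak B$ sends $f$ to $f-\vartheta\int f-G\cdot\mathfrak Bf$. On every $E_j$ it is the identity plus a compact operator, and so it is Fredholm of index zero.

Fix $t_0\in I$, and let $n$ be the dimension of its kernel on $L^q$ at $t_0$. Choose bounded functionals $\lambda_1,\dots,\lambda_n$ on $L^q$ dual to a basis of that kernel. By density, choose $\psi_1,\dots,\psi_n\in C_c^\infty(B;\mathbb R^d)$ whose images under $\mathcal D_{t_0}$ span a complement of the range. Set

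$$
Pf=-\mathfrak Bf+\sum_i\lambda_i(f)\psi_i .
$$

Then $\mathcal D_{t_0}P$ is injective on $L^q$, hence invertible, and so is $\mathcal D_tP$ for $t$ near $t_0$. On each $E_j$ it is injective and a compact perturbation of the identity, so it is invertible there too.

Glue the operators $P(\mathcal D_tP)^{-1}$ by a partition of unity in $t$. This gives $\mathcal R_t$ with $\mathcal D_t\mathcal R_t=\mathrm{Id}$, smooth in $t$ as an operator $E_j\to E_{j+1}^d$ for every $j$.

**Step 2: vanishing at the origin.** Put $V_r=V(\cdot/r)$ and $N_t=V_r-\mathcal R_t\mathcal D_tV_r$, with the operators acting on columns. Then $\mathcal D_tN_t=0$. The columns of $V_r$ are divergence-free, so $\|\mathcal D_tV_r\|_{L^q}=O(r^{d/q})$. Morrey's inequality gives $N_t(0)=I_d+O(r^{d/q})$.

Fix a small $r$ and replace $\mathcal R_tf$ by

$$
\mathcal R_tf-N_t\,N_t(0)^{-1}(\mathcal R_tf)(0).
$$

The properties in Step 1 are preserved, and now $(\mathcal R_tf)(0)=0$.

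**Step 3: a fixed point.** Let $Y=C(\overline B;\mathbb R^d)$. The operators $\mathcal R_t$ map the unit ball of $L^q$ into one compact subset of $Y$. Hence

$$
\sup_{t\in I}\|\mathcal R_tf_k(\cdot,t)\|_Y\to0
$$

whenever $f_k$ is uniformly bounded and tends weakly to zero uniformly in $t$. To see this, take any convergent sequence $t_k\to t$. Then $\mathcal R_{t_k}\to\mathcal R_t$ in norm, $f_k(\cdot,t_k)\rightharpoonup0$, and $\mathcal R_t$ is compact.

Define $\mathcal K_{k,t}c=\mathcal R_t(w\,b_k\cdot c)$ on $Y$. These operators are uniformly bounded and map the unit ball into one compact set. They tend to zero on each fixed $c$, uniformly in $t$, and hence uniformly on that compact set. Therefore $\sup_t\|\mathcal K_{k,t}^2\|\to0$. For large $k$, the inverses

$$
(\mathrm{Id}+\mathcal K_{k,t})^{-1}=(\mathrm{Id}-\mathcal K_{k,t})(\mathrm{Id}-\mathcal K_{k,t}^2)^{-1}
$$

are thus uniformly bounded. Consider the map

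$$
c\mapsto(\mathrm{Id}+\mathcal K_{k,t})^{-1}\mathcal R_t\Big(r_k-\frac w2|c|^2\Big).
$$

It is $\frac12$-Lipschitz on a fixed small ball of $Y$, and its value at $0$ tends to zero uniformly in $t$. For large $k$ it has a unique fixed point $c_k(\cdot,t)$ in that ball. This fixed point tends to zero uniformly, and it vanishes when $r_k(\cdot,t)=0$. It satisfies

$$
c_k=\mathcal R_t\Big(r_k-w\,b_k\cdot c_k-\frac w2|c_k|^2\Big), \tag{4}
$$

which gives (3) and $c_k(0,t)=0$.

**Step 4: smoothness.** By the implicit function theorem, $t\mapsto c_k(\cdot,t)$ is smooth into $Y$. By (4), it is smooth into $E_1^d$. Since $q>d$, each $E_j$ with $j\ge1$ is an algebra. Induction using (4) gives smoothness into every $E_j^d$. The extension of $c_k$ by zero is therefore jointly smooth. ∎

### A.3 Proof of Theorem 4.2

For a path $\gamma$, put $\xi=\dot\gamma-v(\gamma,t)$. The integrand in (2) equals

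$$
\operatorname{div}v+G_v\cdot\xi+\frac w2|\xi|^2. \tag{5}
$$

If $\gamma$ is a trajectory of $v$, the change-of-variables formula therefore gives

$$
\mathcal S_v[\gamma]=\log p_\varepsilon^v(\gamma(\varepsilon)). \tag{6}
$$

**Step 1: curl-free times are rigid.** Let $v'=v+h\sim v$ and $t\in(0,1)\setminus T(v)$. By (1) and Assumption 4.1,

$$
\operatorname{div}(e^{-\Phi}h)=\frac w2e^{-\Phi}|h|^2 .
$$

Multiply by $\zeta_R^2$, where $\zeta_R=\zeta(\cdot/R)$ and $\zeta$ is a cutoff equal to one near $0$. Integration by parts and Cauchy–Schwarz give

$$
\int\zeta_R^2e^{-\Phi}|h|^2\le\frac{16}{w^2}\int|\nabla\zeta_R|^2e^{-\Phi}\longrightarrow0\qquad(R\to\infty).
$$

Thus $h(\cdot,t)=0$. This proves (a), since in that case $\Gamma$ contains only the trajectory of $v$.

In general, it shows that the trajectory $\gamma$ of $v'$ through $(x,\varepsilon)$ follows $v$ outside $T(v)$. Its integrand is $\operatorname{div}v'$, which is bounded, so $\gamma\in\Gamma$. Since $\mathcal S_{v'}=\mathcal S_v$, equation (6) gives $\log p_\varepsilon^{v'}(x)\ge\mathcal A$.

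**Step 2: prescribing a trajectory.** Suppose $T'=T(v)\cap(\varepsilon,1)$ is nonempty. Call $\gamma\in\Gamma$ *tame* if $\xi$ is compactly supported in $T'$. For a tame path, set

$$
b_k=V\big(k(\,\cdot-\gamma(t))\big)\,\xi(t),\qquad
r_k=U_v-U_{v+b_k}=-G_v\cdot b_k-\frac w2|b_k|^2 .
$$

Both sequences are bounded and have spatial supports of volume $O(k^{-d})$, so they are weakly null. Lemma A.2 gives $v'=v+b_k+c_k\sim v$ with $v'(\gamma(t),t)=\dot\gamma(t)$. By (6),

$$
\log p_\varepsilon^{v'}(x)=\mathcal S_v[\gamma].
$$

Also, $v'-v$ is compactly supported in $\mathbb R^d\times T'$ and tends to zero in $L^2$.

**Step 3: the actions of tame paths.** Tame paths are parametrized by $\xi\in C_c^\infty(T';\mathbb R^d)$. The action is continuous along segments in this vector space, so its values form an interval.

This interval is unbounded above. Add $\beta(t)\sin(nt)e_1$ to the trajectory of $v$, with $0\ne\beta\in C_c^\infty(T')$. The kinetic term in (2) grows like $n^2$, and the other terms are $O(n)$.

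It remains to show that its infimum is $\mathcal A$. Take $\gamma\in\Gamma$, with its $\xi$. Choose $\chi_n\in C_c^\infty(T';[0,1])$ tending to one on $T'$, and let $\gamma_n$ be the tame path with parameter $\chi_n\xi$. Since $\xi$ vanishes on $(\varepsilon,1)\setminus T'$, Grönwall's inequality gives $\gamma_n\to\gamma$ uniformly and $|\gamma_n(t)-\gamma(t)|\le Ct$.

By (5) and $\chi_n^2\le\chi_n$, the integrand of $\gamma_n$ is at most

$$
\operatorname{div}v(\gamma_n,t)+\chi_n\Big[G_v(\gamma,t)\cdot\xi+\frac w2|\xi|^2\Big]+\frac Ct|\gamma_n-\gamma| .
$$

The bracket is bounded because $\gamma\in\Gamma$. The last term is bounded and tends to zero. Dominated convergence gives $\limsup_n\mathcal S_v[\gamma_n]\le\mathcal S_v[\gamma]$. Hence tame paths attain every action above $\mathcal A$, and Step 2 proves (b). ∎

### A.4 Proof of Proposition 5.1

The fields differ only on the support of $\beta_2$. There they equal $v^\star\pm h$ with $h=\theta\beta_2R_0x$. This $h$ is divergence-free and orthogonal to $G_{v^\star}=x/s_t^2$. By (1), both potentials equal $U_{v^\star}+\frac w2|h|^2$, so $v_+\sim v_-$.

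The flow of $v^\star$ is multiplication by $s_t$, and $s_0=s_1=1$. The maps from time $0$ to time $1$ are therefore

$$
e^{aD_0}\,e^{\pm\theta R_0}\,e^{-\theta R_0}e^{-aD_0}e^{\theta R_0}.
$$

For $v_+$ this is the rotation $e^{\theta R_0}$, so $p_0^{v_+}=p_0$. For $v_-$ it is $Ne^{\theta R_0}$, where

$$
N=\begin{pmatrix}\cos2\theta&e^{2a}\sin2\theta\\-e^{-2a}\sin2\theta&\cos2\theta\end{pmatrix},\qquad\det N=1 .
$$

Hence

$$
\log p_0^{v_+}(x)-\log p_0^{v_-}(x)=\tfrac12\big(|Ne^{\theta R_0}x|^2-|x|^2\big). \tag{7}
$$

The mean of (7) under $p_0$ is $\frac12(\|N\|_F^2-2)=\sin^2(2\theta)(\cosh4a-1)$. ∎

### A.5 Proof of Proposition 5.2

**(a)** Put $W=U_v-U_{v^\star}$, which is supported in $K$. Let $\Lambda(x,s)$ be the integral of $W$ over $[s,1]$ along the $v^\star$-trajectory through $(x,s)$. Then

$$
\partial_s\Lambda+v^\star\cdot\nabla\Lambda=-W,\qquad|\nabla\Lambda|\le C\|W\|_{C^1},
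$$

and $\Lambda$ vanishes in a neighbourhood of $s=1$ that depends only on $K$.

For $\gamma\in\Gamma$, put $\xi^\star=\dot\gamma-v^\star(\gamma,t)$. Along $\gamma$,

$$
\frac d{dt}\log p_t=-\operatorname{div}v^\star-G_{v^\star}\cdot\xi^\star,\qquad
\frac d{dt}\Lambda=-W+\nabla\Lambda\cdot\xi^\star .
$$

Combining these with (5) for $v^\star$ gives

$$
\mathcal S_v[\gamma]=\log p_0(x)-\Lambda(x,0)+\int_0^1\Big[\frac w2|\xi^\star|^2-\nabla\Lambda\cdot\xi^\star\Big]dt. \tag{8}
$$

The integrand is at least $-|\nabla\Lambda|^2/(2w)$, and $1/w$ is bounded on the support of $\Lambda$. Therefore

$$
\mathcal A_0(v;x)\ge\log p_0(x)-\Lambda(x,0)-C\|W\|_{C^1}^2. \tag{9}
$$

By (1), $\|W\|_{C^1}\le C\delta$. Along the trajectory of $v$ we have $\xi^\star=h$, so (6) and (8) give

$$
\log p_0^v(x)\le\log p_0(x)-\Lambda(x,0)+C\delta^2 .
$$

Together with (9) and Theorem 4.2, this proves (a).

**(b)** Use $v_\pm$ in the first two coordinates, with $a=\theta=\delta$. Multiply $v_\pm-v^\star$ by a fixed radial cutoff equal to one on a large ball. The rotational part remains divergence-free and orthogonal to $x$, so the two fields remain loss-equivalent. Both perturbations have $C^2$ norm $O(\delta)$.

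For small $\delta$, the trajectories through $x=e_1+e_2$ stay where the cutoff equals one. The off-diagonal entries of $N^\top N-I$ are $\sin4\delta\,\sinh2\delta$, and its diagonal entries are $O(\delta^3)$. So (7) equals $8\delta^2+O(\delta^3)$. A loss-based rule gives the same answer for both fields, and errs by at least half this amount on one of them. Rescaling $\delta$ by a constant proves (b).

**(c)** Let $e(y,t)=v^\star(y,t)-(y-x)/t$, so that $L_{v^\star}(x,t)=\mathbb E|e(X_t,t)|^2$. The field $e$ is not identically zero, because $v^\star$ is smooth up to $t=0$. Choose a bump $\chi\ge0$, supported away from the $v^\star$-trajectory through $(x,0)$, with $\chi e\not\equiv0$.

Take $h=\chi e$. The field is unchanged near that trajectory, so the likelihood of $x$ is unchanged. On the other hand,

$$
L_{v^\star+\delta h}(x,t)-L_{v^\star}(x,t)\ge2\delta\,\mathbb E\big[(\chi|e|^2)(X_t,t)\big].
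$$

Integrating against the weight proves (c). ∎

### A.6 Proof of Theorem 6.1

We first show that it is enough to construct subsolutions.

**Lemma A.3 (Filling the slack).** *For every subsolution $f$ for $v$, there are $v_k\sim v$ with $v_k-v\in C_c^\infty(\mathbb R^d\times(0,1))$ and $\Psi_0^{v_k}\to\Psi_0^f$ pointwise.*

*Proof.* Let $\sigma_f=U_v-U_f$. If it vanishes, take $v_k=f$. Otherwise $d\ge 2$, and we set

$$
a_k=2\Big(\sqrt{\sigma_f/w+1/k}-\sqrt{1/k}\Big),\qquad
\phi_k=kx_1+k^2t,\qquad
b_k=\frac1k\nabla^\perp(a_k\sin\phi_k),
$$

where $\nabla^\perp=(-\partial_2,\partial_1,0,\dots,0)$.

The functions $a_k$ are smooth and supported in $\operatorname{supp}\sigma_f$. They converge uniformly to $2\sqrt{\sigma_f/w}$, and their first derivatives in $(x,t)$ are $O(\sqrt k)$. Thus $b_k$ is divergence-free and

$$
b_k=a_k\cos\phi_k\,e_2+O(k^{-1/2}).
$$

By (1), with a uniform $o(1)$,

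$$
r_k:=U_v-U_{f+b_k}=-G_f\cdot b_k-\sigma_f\cos2\phi_k+o(1).
$$

The Riemann–Lebesgue lemma holds uniformly on compact subsets of $L^1$, so $b_k$ and $r_k$ are weakly null. Lemma A.2 gives $v_k=f+b_k+c_k\sim v$ with $\|c_k\|_\infty\to0$.

Fix a starting point at time $1$. The corresponding trajectories $x^k(t)$ of $v_k$ have uniformly bounded position and speed. The function

$$
F_k(s)=a_k(x^k(s),s)\,e^{ikx^k_1(s)}
$$

is therefore bounded and has derivative $O(k)$. Integration by parts gives $\int_t^1F_k(s)e^{ik^2s}ds=O(1/k)$. Hence $\int_t^1(b_k+c_k)(x^k(s),s)\,ds\to0$ uniformly in $t$. By Grönwall's inequality, $x^k$ converges to the trajectory of $f$. ∎

*Proof of the theorem.* Weak convergence is metrizable. By Lemma A.3, it suffices to approximate $\rho+\kappa\nu$ by endpoint laws of subsolutions. We may assume $\sigma\not\equiv0$. By density, we may also assume

$$
\nu=(\Psi_0^u)_\#\hat\nu,\qquad \hat\nu=\sum_m\alpha_m\delta_{z^m},
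$$

where the sum is finite and the points $z^m$ have distinct second coordinates.

Fix an open cube $Q$ centered at $0$. Take it large enough to contain all $z^m$ and the closed unit neighbourhood of the set of starting points whose $u$-trajectories meet $\operatorname{supp}\sigma$.

We will collect the killed mass on hyperplanes and then slide it along hyperplanes to the targets.

**Step 1: reserving some slack.** Let $I_0\subset T(u)$ be the compact time support of $v-u$. Since $T(u)$ is open, it contains a compact interval $J$ of positive length strictly to the left of $I_0$. The sampler visits $J$ after $I_0$. Fix an interval $J'$ of positive length, compactly contained in the interior of $J$.

Apply Lemma A.2 with $b_k=0$ and $r_k=-\psi/k$. Here $\psi\ge0$ is a cutoff with time support in $J$, equal to one on a large ball times $J'$. This gives an arbitrarily small $c$ such that $\bar u=u+c$ is a subsolution, by Lemma A.1.

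Write $\Psi_t=\Psi_t^{\bar u}$ and $\hat\sigma(y,t)=(U_v-U_{\bar u})(\Psi_t(y),t)$. If the ball was chosen large enough, then

$$
\hat\sigma\ge s_0>0\ \text{ on }2Q\times J',\qquad \int_{I_0}\hat\sigma(y,t)\,dt=\Theta(y).
$$

The second identity holds because the flow is unchanged at times to the right of $J$.

**Step 2: moving coordinates.** Let $\hat h$ be smooth and supported in $2Q\times(I_0\cup J')$. Define $h$ by

$$
h(\Psi_t(y),t)=-\nabla\Psi_t(y)\,\hat h(y,t).
$$

The trajectories of $\bar u+h$ are $\Psi_t(y(t))$ with $\dot y=-\hat h(y,t)$. So $\hat h$ is the velocity of $y$ in the sampling direction. At corresponding points,

$$
-\operatorname{div}h=\operatorname{div}\hat h+\hat h\cdot\nabla\log\det\nabla\Psi_t .
$$

By (1) and Lemma A.1, there is a constant $C_0$ such that $\bar u+h$ is a subsolution whenever $\sup_t\|\hat h(\cdot,t)\|_{L^1}$ is small enough and

$$
\operatorname{div}\hat h+C_0\big(|\hat h|+|\hat h|^2\big)\le\hat\sigma. \tag{10}
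$$

Call such a field $\hat h$ *admissible*. Admissible fields with disjoint time supports can be added.

Call a law *reachable* by a given time if it is a weak limit of laws of $y$ at that time under admissible fields, starting from $p_1$. We use the following observation. Suppose $\mu$ is reachable, and let $F_n$ be flow maps of admissible fields on the next time interval. Each $(F_n)_\#\mu$ is reachable, because $F_n$ is continuous. If $F_n\to F$ holds $\mu$-almost everywhere, then $F_\#\mu$ is reachable too.

We show that $e^{-\Theta}p_1+\kappa\hat\nu$ is reachable by time $0$. Pushing forward by $\Psi_0$ and letting $c\to0$ then proves the theorem.

**Step 3: collecting mass on hyperplanes.** Let $\chi$ be smooth, with values in $[0,1)$ and compact support in $\{(y,t):\sigma(\Psi_t(y),t)>0\}$. Put

$$
\sigma'=\chi\hat\sigma,\qquad \Theta'(y)=\int\sigma'(y,t)\,dt .
$$

Then $\hat\sigma-\sigma'$ has a positive lower bound on $\operatorname{supp}\sigma'$.

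Let $\varphi_\eta$ be smooth and $1$-periodic, with $\varphi_\eta(z)=z\chi_\eta(|z|)$ on $[-\frac12,\frac12]$. Here $\chi_\eta$ is nonincreasing, equals one on $[0,\frac12-\eta]$, and vanishes near $\frac12$. In particular, $\varphi_\eta'\le1$. Set

$$
\hat h=\frac1k\,\sigma'(y,t)\,\varphi_\eta(ky_1)\,e_1 .
$$

On $\operatorname{supp}\sigma'$, the left side of (10) is at most $\sigma'+O(1/k)$, uniformly in $\eta$. Elsewhere it is zero. So $\hat h$ is admissible for all large $k$.

Write $ky_1=j+z$ with $j\in\mathbb Z$ and $|z|\le\frac12$. During sampling, $|z|$ is nondecreasing and never exceeds $\frac12$. It grows at exponential rate $\sigma'$ until it reaches $\frac12-\eta$. As $\eta\to0$, the flow maps therefore converge pointwise to a map $F_k$. Under $F_k$, the quantity $|z|$ grows at rate $\sigma'$ and stops if the point reaches one of the hyperplanes

$$
\Pi_j=\{y:ky_1=j+\tfrac12\}.
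$$

The map $F_k$ changes only the first coordinate, and by at most $1/k$.

Let $H_k$ be the set of starting points that end on some $\Pi_j$. Since $\sigma'$ is Lipschitz, the starting value of $z$ satisfies

$$
|z|<\tfrac12e^{-\Theta'(y)-C/k}\ \Rightarrow\ y\notin H_k,\qquad
|z|>\tfrac12e^{-\Theta'(y)+C/k}\ \Rightarrow\ y\in H_k .
$$

Averaging over each period in $y_1$ gives

$$
(F_k)_\#\big(\mathbf 1_{H_k^c}\,p_1\big)\to e^{-\Theta'}p_1\ \text{ weakly},\qquad
p_1(H_k)\to\kappa':=1-\int e^{-\Theta'}p_1. \tag{11}
$$

Almost all of the collected mass lies in $Q$, hence on finitely many of the hyperplanes. Each hyperplane receives mass at most $1/k$.

**Step 4: sliding along a hyperplane.** Let $\Pi=\{y_i=a\}$ and $z\in\Pi\cap Q$. We claim that, in any subinterval of $J'$, there are admissible flow maps that converge to $z$ on $\Pi\cap Q$ and to the identity off $\Pi$.

Put $s=y_i-a$, and let $P_i$ be the orthogonal projection onto $e_i^\perp$. Choose the following nonnegative cutoffs:

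- a time bump $\beta$ of integral one, supported in the given subinterval;
- a bump $\chi_0$ supported in $[-1,1]$, with $\chi_0(0)=1$;
- $\zeta_1,\zeta_2\in C_c^\infty(2Q;[0,1])$, with $\zeta_1=1$ on $Q$ and $\zeta_2=1$ near $\operatorname{supp}\zeta_1$.

For $M,\eta>0$, set

$$
\hat h=\beta(t)\Big[-\sqrt\eta\,\zeta_2(y)\tanh(s/\eta)\,e_i+M\zeta_1(y)\,\chi_0(s/\eta)\,P_i(z-y)\Big].
$$

The second term is orthogonal to $e_i$, so its divergence involves no derivative of $\chi_0(s/\eta)$. On its support, the left side of (10) is at most

$$
\beta(t)\big(C_M-\eta^{-1/2}\operatorname{sech}^21\big),
$$

with $C_M$ independent of $\eta$. Elsewhere the left side is at most $C\sqrt\eta$. The $L^1$ norm of $\hat h$ is $O(\sqrt\eta+M\eta)$. So $\hat h$ is admissible when $\eta$ is small enough in terms of $M$.

A point $y\in\Pi\cap Q$ stays in $\Pi\cap Q$ and ends at $z+e^{-M}(y-z)$. A point with $|s|>\eta+\sqrt\eta$ never meets the support of the second term, and moves by at most $\sqrt\eta$. Letting $M\to\infty$ with $\eta=\eta(M)\to0$ proves the claim.

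**Step 5: delivering the mass.** Each $\Pi_j$ carries mass at most $1/k$. We can therefore assign a target index $m$ to each hyperplane meeting $Q$, so that the total mass assigned to $m$ is $\alpha_mp_1(H_k)+O(1/k)$.

Apply Step 4 finitely many times, on successive subintervals of $J'$.

1. Slide each $\Pi_j$ to the point $\big((j+\frac12)/k,\,z^m_2,\dots,z^m_d\big)$, where $m$ is its index.
2. Slide each hyperplane $\{y_2=z_2^m\}$ to $z^m$.

The numbers $z_2^m$ are distinct, so the collected mass arrives at its assigned targets. The uncollected mass lies on no $\Pi_j$, and its second coordinate still has a density. It is therefore fixed almost surely by all these limiting maps.

Letting $k\to\infty$ and using (11) shows that $e^{-\Theta'}p_1+\kappa'\hat\nu$ is reachable. Finally, let $\chi$ tend to one on the set where $\sigma(\Psi_t(y),t)>0$. Then $\Theta'\to\Theta$ and $\kappa'\to\kappa$. ∎

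### A.7 Proof of Corollary 6.2

Apply Lemma A.2 to $v$ with $b_k=0$ and $r_k=-\psi/k$, where $\psi\ge0$ is a nonzero bump in $\mathbb R^d\times T(v)$. By Lemma A.1, $v+c_k$ is a subsolution for large $k$. Its slack is nonzero, so $\kappa>0$.

Take $v_n$ from Theorem 6.1 with $\nu=\delta_0$. For every open ball $B$ about $0$, we have $\liminf_np_0^{v_n}(B)\ge\kappa$. The part of $B$ on which the log-ratio is at most $M$ has $p_0^{v_n}$-mass at most $e^Mp_0^v(B)$. Shrinking $B$ proves the claim. ∎

### A.8 Proof of Theorem 6.3

By Theorem 6.1, it suffices to find subsolutions with $\kappa$ arbitrarily close to one.

Put $\Omega=\operatorname{curl}v$ and $g=G_v/w=v+x/(1-t)$. The field $g$ is smooth up to $t=0$ and has curl $\Omega$. The open set

$$
O=\{x:\Omega(x,0)\ne0,\ g(x,0)\ne0\}
$$

has full measure. Indeed, near a point where $\Omega(\cdot,0)\ne0$, some component of $g(\cdot,0)$ has nonzero gradient, so the zeros of $g(\cdot,0)$ lie in a hypersurface.

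Given $\delta>0$, choose a compact set $F\subset O$ with $p_0^v(F)>1-\delta$. Choose $\zeta\in C_c^\infty(O;[0,1])$ equal to one near $F$. For all small $t$, we have $w\ge1$, and $|g|$ and $|\Omega|$ are bounded below on $\operatorname{supp}\zeta$. The positive constants $c,C$ below do not depend on $t$.

**Step 1: a large gain with a boundary error.** For $h_1=-\zeta^5g$, equation (1) gives

$$
U_{v+h_1}-U_v=-w|g|^2\big(\zeta^5-\tfrac12\zeta^{10}\big)+\operatorname{div}(\zeta^5g)\le-cw\zeta^5+C\zeta^4 .
$$

**Step 2: a small gain from the curl.** The operators $D_i=(G_v)_i-\partial_i$ satisfy $[D_i,D_j]=-w\Omega_{ij}$. For $\lambda>0$, put

$$
(h_2)_i=\lambda w^{-2}\sum_jD_j(\zeta^2\Omega_{ij}).
$$

Write $|\Omega|$ for the Frobenius norm. Antisymmetry of $\Omega$ gives

$$
G_v\cdot h_2-\operatorname{div}h_2=\frac{\lambda}{2w^2}\sum_{i,j}[D_i,D_j](\zeta^2\Omega_{ij})=-\frac{\lambda}{2w}\zeta^2|\Omega|^2 .
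$$

Also $|h_2|\le C\lambda\zeta/w$, so $\frac w2|h_2|^2\le C\lambda^2\zeta^2/w$. For a fixed small $\lambda$, equation (1) gives

$$
U_{v+h_2}-U_v\le-c\zeta^2/w .
$$

**Step 3: combining the gains.** By the weighted AM–GM inequality,

$$
\zeta^4=w^{-1/3}(w\zeta^5)^{2/3}(\zeta^2/w)^{1/3}\le w^{-1/3}\big(w\zeta^5+\zeta^2/w\big).
$$

Let $h=(h_1+h_2)/2$, which is uniformly bounded for small $t$. Since $w\to\infty$ as $t\to0$, convexity gives a time $t_0>0$ such that

$$
U_{v+h}-U_v\le-cw\zeta^5\qquad(0<t\le t_0).
$$

For $\chi\in C_c^\infty((0,t_0);[0,1])$, let $u=v+\chi(t)h$. By convexity again, $U_v-U_u\ge c\chi w\zeta^5$.

Decrease $t_0$, independently of $\chi$, so that two further properties hold.

- At some fixed point of $O\setminus\operatorname{supp}\zeta$, the matrix $\Omega$ is nonzero for all $t\le t_0$. Then $(0,t_0)\subset T(u)$, so $u$ is a subsolution.
- If $\Psi_0^v(y)\in F$, then $\zeta(\Psi_t^u(y))=1$ for all $t\le t_0$. This is possible because the two flows agree at $t_0$ and $h$ is bounded, so $|\Psi^u_t(y)-\Psi_0^v(y)|\le Ct_0$.

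On a set of $p_1$-measure greater than $1-\delta$, we now have $\Theta\ge c\int\chi w\,dt$. Since $\int_0^{t_0}w\,dt=\infty$, a suitable $\chi$ gives $\kappa>1-2\delta$. ∎

### A.9 Proof of Proposition 6.4

Since $G_{v^\star}\cdot b-\operatorname{div}b=-\operatorname{div}(p_tb)/p_t=0$, equation (1) gives

$$
W=U_v-U_{v^\star}=\tfrac12\delta^2w|b|^2 .
$$

Thus $\|W\|_{C^1}=O(\delta^2)$. The function $\Lambda$ of Appendix A.5 is nonnegative, and $\int\Lambda(x,0)p_0(x)\,dx=\mathcal E/2$.

**Upper bound.** By Theorem 4.2 and (9), every $v'\sim v$ satisfies $p_0^{v'}\ge p_0\exp(-\Lambda(\cdot,0)-C\delta^4)$. Hence

$$
\mathrm{TV}(p_0^{v'},p_0)=\int(p_0-p_0^{v'})_+\le\tfrac12\mathcal E+C\delta^4 .
$$

**Lower bound.** Let $T=\{t:b(\cdot,t)\not\equiv0\}$. For $t\in T$, the field $b(\cdot,t)$ is not a gradient, because $b=\nabla\phi$ would give

$$
\int p_t|b|^2=-\int\phi\operatorname{div}(p_tb)=0 .
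$$

For $\chi\in C_c^\infty(T;[0,1))$, the field $u=v^\star+(1-\chi)\delta b$ is therefore a subsolution. It has marginals $p_t$ and slack $(2\chi-\chi^2)W$. Since $0\le\Theta\le C\delta^2$,

$$
\kappa\ge\mathbb E_{p_1}\Theta-C\delta^4=\int_0^1(2\chi-\chi^2)\,\mathbb E_{p_t}W\,dt-C\delta^4 .
$$

The integral tends to $\mathcal E/2$ as $\chi\to1$ on $T$.

Apply Theorem 6.1 with $\nu$ a point mass. The limit law has an atom of mass $\kappa$, so its total variation distance from $p_0$ is at least $\kappa$. Total variation is lower semicontinuous under weak convergence, which gives the lower bound. ∎
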